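\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Recovery of signals under arbitrary prior support information\\ by polylogarithmically many reweighted least squares steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iteratively reweighted least squares (IRLS) algorithm for the weighted $\ell_2/\ell_1$ minimization. For a sensing matrix with the block RIP and a lower frame bound, we prove that IRLS converges linearly from every feasible starting point, at a rate that depends only polylogarithmically on the dimension for the usual random matrices. For an $n\times N$ Gaussian matrix with $N\geq2n$ and blocks of length $d$, the error bound is halved every $O(\log^2(N/n)+d^{-1}\log^3(N/n))$ iterations. This holds as soon as $n$ exceeds the recovery threshold of the weighted $\ell_2/\ell_1$ minimization by a fixed factor. The best global bound known before, for $d=1$ and unit weights, is of order at least $N/\sqrt n$. We also give error bounds for noisy measurements and compressible signals. Finally, we show that an almost logarithmic number of iterations is necessary, even from the least squares starting point. The proof treats a window of consecutive steps: when the objective stalls, the dual vector barely moves, and this forces the missing blocks to grow geometrically.
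\end{abstract}

\section{Introduction}

In compressed sensing one wants to find a signal $x\in\R^N$ from
\begin{equation}\label{mod}
y=Ax+z,
\end{equation}
where $A\in\R^{n\times N}$, $n<N$, and $z$ is noise. We split $x$ into blocks $x[1],\ldots,x[M]$ of lengths $\mathcal I=\{d_1,\ldots,d_M\}$, and we split $A$ into the corresponding column blocks $A[i]$. The signal is block $k$-sparse if at most $k$ of its blocks are nonzero.

Prior information on the support is expressed by weights $w_i\in(0,1]$, with small weights on the blocks that are likely to be active. Put
\[
f(x)=\sum_{i=1}^M w_i\|x[i]\|_2 .
\]
In the noiseless case the weighted $\ell_2/\ell_1$ minimization is
\begin{equation}\label{prob}
\min_{x\in\R^N} f(x)\quad\text{subject to}\quad Ax=y .
\end{equation}
Its analysis usually rests on the following notion of Eldar and Mishali \cite{EM}.

\begin{defi}
The block restricted isometry constant $\delta_s^{\mathcal I}$ of $A$ is the least $\delta$ such that $(1-\delta)\|x\|_2^2\leq\|Ax\|_2^2\leq(1+\delta)\|x\|_2^2$ for all block $s$-sparse $x$. If $\delta_s^{\mathcal I}<1$, then $A$ has the block RIP of order $s$. A noninteger order is rounded up.
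\end{defi}

Chen and Ge \cite{CG} gave a block RIP condition under which \eqref{prob} succeeds with any number of support estimates. To compute the minimizer they used IRLS. Given $x^t$ and a smoothing parameter $\eps_t>0$, one step of IRLS is
\begin{equation}\label{irls}
r_i^t=\big(\|x^t[i]\|_2^2+\eps_t^2\big)^{1/2},\qquad
x^{t+1}=\arg\min_x\Big\{\sum_{i=1}^M\frac{w_i\|x[i]\|_2^2}{2r_i^t}+\frac{\|y-Ax\|_2^2}{2\tau}\Big\}.
\end{equation}
We allow $\tau=0$, which means that the last term is replaced by the constraint $Ax=y$. The convergence, the rate and the error bound of this algorithm were left open in \cite{CG}.

Even for $d_i=1$ and $w_i=1$, the theory of IRLS is far from explaining its observed speed. Daubechies, DeVore, Fornasier and G\"unt\"urk \cite{DDFG} proved convergence under the null space property, with a linear rate near the solution. Versions with $\tau>0$ and with blocks appear in \cite{LXY,WWX}. Aravkin, Burke and He \cite{ABH} found examples on which the smoothing rule of \cite{DDFG} fails, and replaced it by a rule based on the best $k$-term approximation error. With such a rule, K\"ummerle, Mayrink Verdun and St\"oger \cite{KMS} obtained the first global linear rate. When $N\geq2n$, their bound needs an order of at least $N/\sqrt n$ iterations to halve the error (see Remark \ref{rkms}). Their approach has since been carried over to the square-root LASSO \cite{MMKJ} and to the nuclear norm \cite{KMaS}. For general matrices there are also bounds for modified iterations, such as the damped scheme of \cite{SV} and the scheme of \cite{EV}, which takes about $N^{1/3}$ steps. To our knowledge, all earlier global bounds are polynomial in the dimension.

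We show that the iteration \eqref{irls}, with no damping, is exponentially faster than these bounds on the standard sensing matrices. The results are as follows.
\begin{itemize}
\item Under the block RIP of order $s$, the error bound is halved every $O((1+\kappa)\log^2(2M/s))$ iterations (Theorem \ref{main}). For a tight frame with blocks of length $d$, the number $\kappa$ is comparable to the oversampling ratio $n/(sd)$. The theorem covers the whole range of the recovery condition of \cite{CG}, with constants that depend on the margin in that condition.
\item For Gaussian matrices the same rate holds down to any fixed factor above the recovery threshold of \eqref{prob} (Theorem \ref{gauss}). When $N/n$ is bounded, the rate does not depend on the dimension.
\item For $\tau>0$ and the smoothing rule of \cite{CG}, we bound the error and the number of iterations under the block RIP alone (Theorem \ref{tau}).
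\item For Gaussian matrices, an order of $\log(N/n)/\log\log(N/n)$ iterations is necessary (Theorem \ref{lower}).
\end{itemize}

The proof in \cite{KMS} bounds the progress of a single step. A single step can indeed achieve little, because a block of the signal may be almost absent from the iterate. However, each step multiplies the size of a block by the norm of the corresponding block of a dual vector, divided by its weight. This multiplicative view of IRLS is known \cite{SV,EV}; those papers change the update in order to control the factors. We control them without changing it. If the objective stalls over a window of steps, then the dual vector is almost constant on that window. If the iterate is far from optimal, then some factors exceed $1$ by a fixed amount. The corresponding blocks grow geometrically throughout the window, so the objective cannot have stalled.

Section \ref{s2} contains notation, earlier results and two lemmas. The main results are stated and proved in Section \ref{s3}. Section \ref{s4} treats random matrices, Section \ref{s5} proves the lower bound, and Section \ref{s6} concludes.

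\section{Preliminaries}\label{s2}

We write $A'$ for the transpose and $\|x\|_{2,1}=\sum_i\|x[i]\|_2$. For $S\subseteq[M]=\{1,\ldots,M\}$, the vector $x[S]$ equals $x$ on the blocks in $S$ and vanishes elsewhere. We denote by $x_k$ a best block $k$-sparse approximation of $x$ and by $T$ its block support, and we put $\sigma_k(x)=\|x-x_k\|_{2,1}$. The letters $C$ and $c_0$ stand for positive absolute constants. Since $w_i\leq1$, we have $|f(x)-f(\tilde x)|\leq\|x-\tilde x\|_{2,1}$.

Throughout, $s\leq M$ is a positive integer with $\delta=\delta_s^{\mathcal I}<1$, and
\begin{equation}\label{const}
q=1+\sqrt{\frac{1+\delta}{1-\delta}}\geq2,\qquad K=\lambda_{\min}(AA'),\qquad \kappa=\frac{M}{Ks}.
\end{equation}
When $\tau=0$ we assume $K>0$. The least squares solution $A^+y=A'(AA')^{-1}y$ then satisfies
\begin{equation}\label{pinv}
\|A^+y\|_2\leq\|y\|_2/\sqrt K\leq\sqrt\kappa\,\|y\|_2,\qquad \|A^+y\|_{2,1}\leq\sqrt{M/K}\,\|y\|_2=\sqrt{\kappa s}\,\|y\|_2 .
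\end{equation}

The weights of \cite{CG} come from disjoint support estimates $\widetilde T_1,\ldots,\widetilde T_L$ with union $\widetilde T$. One takes $w_i=\omega_j$ on $\widetilde T_j$ and $w_i=1$ outside $\widetilde T$, where $1=\omega_0>\omega_1>\cdots>\omega_L>0$. We recall the noiseless case of their theorem.

\begin{thm}[\cite{CG}, Theorem 3.1]\label{tcg}
Let $|T|=k$ and $\pi_j=|T\,\triangle\,(\widetilde T_j\cup\cdots\cup\widetilde T_L)|/k$. Put $\pi=\max\{1,\pi_1,\ldots,\pi_L\}$ and $\Upsilon=\omega_L+\sum_{j=1}^L(\omega_{j-1}-\omega_j)\sqrt{\pi_j}$. If, for some $a>\pi$,
\begin{equation}\label{cg}
\delta_{ak}^{\mathcal I}<\delta^*:=\sqrt{\frac{a-\pi}{a-\pi+\Upsilon^2}},
\end{equation}
then every $x$ with block support $T$ is the minimizer of \eqref{prob} for $y=Ax$.
\end{thm}

The next result is quoted only for comparison. Here $\varrho_k$ is the least number such that $\|h_S\|_1\leq\varrho_k\|h_{S^c}\|_1$ for all $h\in\ker A$ and $|S|\leq k$.

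\begin{thm}[\cite{KMS}]\label{tkms}
Let $d_i=w_i=1$, let $x$ be $k$-sparse, and let $y=Ax$ and $\varrho_k<1/2$. Run \eqref{irls} with $\tau=0$, with $r_i^t=\max\{|x_i^t|,\eps_t\}$, and with $\eps_t=\min_{j\leq t}\sigma_k(x^j)/N$. Then
\[
\|x^t-x\|_1\leq C\Big(1-\frac{c_0}{\varrho_1N}\Big)^t\|x^0-x\|_1 .
\]
\end{thm}

\begin{rmk}\label{rkms}
If $N\geq2n$, then $\varrho_1N\geq N/(2\sqrt n)$ for every matrix. Indeed, let $P$ be the orthogonal projection onto the row space, and choose $i$ with $P_{ii}\leq n/N$. The null vector $e_i-Pe_i$ has $i$th entry at least $1/2$, and its other entries have $\ell_1$ norm at most $\sqrt n$.
\end{rmk}

Our first lemma uses the standard splitting of a vector into groups of decreasing size. Put
\[
\|h\|_*=\|h\|_{2,1}+\sqrt s\,\|Ah\|_2 .
\]

\begin{lem}\label{lrip}
For all $h\in\R^N$ and $\lambda\in\R^n$,
\begin{equation}\label{rip}
\|h\|_2\leq\frac{q\|h\|_*}{\sqrt s},\qquad
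\sum_{i=1}^M\|A[i]'\lambda\|_2\,\|h[i]\|_2\leq\sqrt2\,\|\lambda\|_2\,\frac{q\|h\|_*}{\sqrt s}.
\end{equation}
\end{lem}

\begin{proof}
Let $S_0$ index the $s$ largest blocks of $h$, let $S_1$ index the next $s$, and so on. Then $\sum_{j\geq1}\|h[S_j]\|_2\leq\|h\|_{2,1}/\sqrt s$ and
\[
\sqrt{1-\delta}\,\|h[S_0]\|_2\leq\|Ah\|_2+\sqrt{1+\delta}\sum_{j\geq1}\|h[S_j]\|_2 .
\]
Hence $\sum_{j\geq0}\|h[S_j]\|_2\leq q\|h\|_*/\sqrt s$, which gives the first inequality. For the second, apply the Cauchy--Schwarz inequality on each $S_j$ and use $\|(A'\lambda)[S_j]\|_2\leq\sqrt2\|\lambda\|_2$.
\end{proof}

From now on $(\eps_t)$ is nonincreasing. Define
\[
F(x,\eps)=\sum_{i=1}^M w_i\big(\|x[i]\|_2^2+\eps^2\big)^{1/2}+\frac{\|y-Ax\|_2^2}{2\tau},\qquad F_t=F(x^t,\eps_t),\qquad\Delta_t=F_t-F_{t+1}.
\]
When $\tau=0$, all terms with $\tau$ in the denominator are omitted, $F$ is evaluated only at solutions of $Ax=y$, and we assume $Ax^0=y$. In both cases the optimality condition of \eqref{irls} provides a dual vector $\lambda^t\in\R^n$ such that
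\begin{equation}\label{dual}
g^t=A'\lambda^t,\qquad x^{t+1}[i]=\frac{r_i^t}{w_i}\,g^t[i],\qquad y-Ax^{t+1}=\tau\lambda^t .
\end{equation}
We also put $u^t[i]=w_ix^t[i]/r_i^t$. This is the gradient at $x^t$ of the first term of $F(\cdot,\eps_t)$.

The first inequality below is the usual descent property of IRLS, as in \cite{DDFG,LXY}. The last one says that the dual vector can move only if the objective decreases.

\begin{lem}\label{ldesc}
If $\eps_t>0$, then
\begin{align}
2\Delta_t&\geq\sum_i\frac{w_i}{r_i^t}\|x^{t+1}[i]-x^t[i]\|_2^2+\sum_i\frac{w_i}{r_i^t}(r_i^{t+1}-r_i^t)^2+\frac{\|A(x^{t+1}-x^t)\|_2^2}{\tau},\label{d1}\\
2\Delta_t&\geq\sum_i\frac{r_i^t}{w_i}\|g^t[i]-u^t[i]\|_2^2 .\label{d2}
\end{align}
If also $\eps_{t+1}>0$, then
\begin{equation}\label{d3}
(K\eps_{t+1}+\tau)\,\|\lambda^{t+1}-\lambda^t\|_2^2\leq6(\Delta_t+\Delta_{t+1}).
\end{equation}
\end{lem}

\begin{proof}
The quadratic function
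\[
Q(x)=\sum_i\frac{w_i}{2}\Big(\frac{\|x[i]\|_2^2+\eps_t^2}{r_i^t}+r_i^t\Big)+\frac{\|y-Ax\|_2^2}{2\tau}
\]
satisfies $Q(x^t)=F_t$ and is minimized at $x^{t+1}$. So $2(F_t-Q(x^{t+1}))$ is the sum of the first and third terms in \eqref{d1}. Since $\eps_{t+1}\leq\eps_t$,
\[
2\big(Q(x^{t+1})-F_{t+1}\big)\geq\sum_i w_i\Big(\frac{(r_i^{t+1})^2}{r_i^t}+r_i^t-2r_i^{t+1}\Big),
\]
which is the second term. This proves \eqref{d1}. By \eqref{dual}, the sum in \eqref{d2} is the first term of \eqref{d1}.

Next, $\|x^{t+1}[i]\|_2\leq r_i^{t+1}$ gives
\[
\|g^t[i]-u^{t+1}[i]\|_2=w_i\|x^{t+1}[i]\|_2\Big|\frac1{r_i^t}-\frac1{r_i^{t+1}}\Big|\leq\frac{w_i|r_i^{t+1}-r_i^t|}{r_i^t}.
\]
As $r_i^t/w_i\geq\eps_{t+1}$, the second term of \eqref{d1} yields $\eps_{t+1}\|g^t-u^{t+1}\|_2^2\leq2\Delta_t$. Likewise \eqref{d2} at time $t+1$ yields $\eps_{t+1}\|g^{t+1}-u^{t+1}\|_2^2\leq2\Delta_{t+1}$. Therefore
\[
K\eps_{t+1}\|\lambda^{t+1}-\lambda^t\|_2^2\leq\eps_{t+1}\|g^{t+1}-g^t\|_2^2\leq4(\Delta_t+\Delta_{t+1}).
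\]
Finally $\tau(\lambda^{t+1}-\lambda^t)=A(x^{t+1}-x^{t+2})$, so \eqref{d1} gives $\tau\|\lambda^{t+1}-\lambda^t\|_2^2\leq2\Delta_{t+1}$. Adding the last two bounds proves \eqref{d3}.
\end{proof}

\section{Main results}\label{s3}

We first bound the progress made in a window of steps. This estimate assumes no sparsity, and all our upper bounds follow from it.

\begin{thm}\label{window}
Let $\tau\geq0$ and $\bar x\in\R^N$, with $A\bar x=y$ if $\tau=0$. Suppose that, for some $c\in(0,1]$ and $H>0$,
\begin{equation}\label{gap}
\|x^t-\bar x\|_*\leq H,\qquad F_t-F(\bar x,\eps_t)\geq cH .
\end{equation}
Then, for every integer $\ell\geq1$ with $\eps_{t+\ell}>0$,
\begin{equation}\label{win}
F_t-F_{t+\ell+1}\geq\frac{c^2}{2^9q^2}\min\Big\{cH,\ \frac{s(K\eps_{t+\ell}+\tau)}{\ell},\ s\,\eps_t\Big(1+\frac c8\Big)^{\ell}\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Put $h=x^t-\bar x$, $\mu=K\eps_{t+\ell}+\tau$ and $D=F_t-F_{t+\ell+1}=\Delta_t+\cdots+\Delta_{t+\ell}$. Since $q\geq2$, there is nothing to prove unless
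\begin{equation}\label{stall}
D\leq\frac{c^3H}{2^{11}}\qquad\text{and}\qquad D\leq\frac{c^2s\mu}{2^9q^2\ell}.
\end{equation}
We assume \eqref{stall} and derive the third bound in \eqref{win}.

\smallskip
\emph{Step 1: the blocks of $g^t$ exceed their weights.} Let $\phi_i(v)=w_i(\|v\|_2^2+\eps_t^2)^{1/2}$ and
\[
b_i=\phi_i(x^t[i])-\phi_i(\bar x[i])-\langle g^t[i],h[i]\rangle .
\]
We claim that
\begin{equation}\label{sumb}
F_t-F(\bar x,\eps_t)\leq\sum_ib_i+\Delta_t .
\end{equation}
For $\tau=0$ this holds because $\langle g^t,h\rangle=\langle\lambda^t,Ah\rangle=0$. For $\tau>0$ put $p=y-Ax^t$ and $\bar p=y-A\bar x$. Then $Ah=\bar p-p$, and
\[
F_t-F(\bar x,\eps_t)-\sum_ib_i=\frac{\|p\|_2^2-\|\bar p\|_2^2}{2\tau}+\langle\lambda^t,\bar p-p\rangle
=\frac{\|p-\tau\lambda^t\|_2^2-\|\bar p-\tau\lambda^t\|_2^2}{2\tau}.
\]
Since $p-\tau\lambda^t=A(x^{t+1}-x^t)$, this is at most $\Delta_t$ by \eqref{d1}.

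Let $U=\{i:\|h[i]\|_2>16r_i^t/c\}$. These are the blocks of $\bar x$ that are almost absent from $x^t$. By convexity, $b_i\leq\langle u^t[i]-g^t[i],h[i]\rangle$. The Cauchy--Schwarz inequality, \eqref{d2} and \eqref{stall} give
\[
\sum_{i\notin U}b_i\leq\sqrt{2\Delta_t}\,\Big(\sum_{i\notin U}\frac{w_i\|h[i]\|_2^2}{r_i^t}\Big)^{1/2}\leq\Big(\frac{32\Delta_tH}{c}\Big)^{1/2}\leq\frac{cH}{8}.
\]
For $i\in U$ we use $\phi_i(x^t[i])=w_ir_i^t$ and $\phi_i(\bar x[i])\geq w_i(\|h[i]\|_2-r_i^t)$. They give
\[
b_i\leq2r_i^t+(\|g^t[i]\|_2-w_i)\|h[i]\|_2\leq\Big(\frac c8+\|g^t[i]\|_2-w_i\Big)\|h[i]\|_2 .
\]
Insert these bounds in \eqref{sumb}, and use \eqref{gap} and $\Delta_t\leq cH/8$. We obtain
\begin{equation}\label{viol}
\sum_{i\in U}(\|g^t[i]\|_2-w_i)\|h[i]\|_2\geq\frac{cH}{2}.
\end{equation}

\smallskip
\emph{Step 2: the excess persists on the whole window.} By \eqref{d3} and the Cauchy--Schwarz inequality,
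\[
\sum_{j=t}^{t+\ell-1}\|\lambda^{j+1}-\lambda^j\|_2\leq\sqrt{12\ell D/\mu}.
\]
Put $v_i=\sum_{j=t}^{t+\ell-1}\|g^{j+1}[i]-g^j[i]\|_2$. Lemma \ref{lrip} and \eqref{stall} give
\[
\sum_iv_i\|h[i]\|_2\leq qH\sqrt{\frac{24\ell D}{s\mu}}\leq\frac{cH}{4}.
\]
Define
\[
m_i=\min_{t\leq j\leq t+\ell}\|g^j[i]\|_2-w_i,\qquad I=\{i:m_i\geq c/8\}.
\]
Since $m_i\geq\|g^t[i]\|_2-w_i-v_i$, it follows from \eqref{viol} that $\sum_{i\in U}m_i\|h[i]\|_2\geq cH/4$. The indices in $U\setminus I$ contribute at most $cH/8$, so $\sum_{i\in I}m_i\|h[i]\|_2\geq cH/8$. Together with $\|h\|_2\leq qH/\sqrt s$, this gives
\begin{equation}\label{many}
\sum_{i\in I}m_i^2\geq\frac{c^2s}{64q^2}.
\end{equation}

\smallskip
\emph{Step 3: the blocks in $I$ grow geometrically.} For $i\in I$ and $t\leq j\leq t+\ell$, \eqref{dual} shows that
\[
r_i^{j+1}\geq\|x^{j+1}[i]\|_2=\frac{r_i^j\|g^j[i]\|_2}{w_i}\geq r_i^j\Big(1+\frac{m_i}{w_i}\Big).
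\]
Hence $r_i^{t+\ell}\geq\eps_t(1+c/8)^\ell$. We now use the second term of \eqref{d1} at time $t+\ell$, followed by \eqref{many}:
\[
D\geq\Delta_{t+\ell}\geq\frac12\sum_{i\in I}\frac{r_i^{t+\ell}m_i^2}{w_i}\geq\frac{c^2}{128q^2}\,s\,\eps_t\Big(1+\frac c8\Big)^\ell .
\]
This proves \eqref{win}.
\end{proof}

We now take $\tau=0$ and $y\neq0$, and consider two smoothing rules:
\begin{align}
\eps_t&=\frac{\nu}{M}\min_{0\leq j\leq t}\sigma_{\hat k}(x^j),\tag{A}\label{rA}\\
\eps_t&=\frac{\|x^0\|_{2,1}}{M}\,e^{-t/\Lambda}.\tag{G}\label{rG}
\end{align}
The adaptive rule \eqref{rA} is the block form of the rule in \cite{ABH,KMS}, and $\hat k$ is an estimate of the sparsity. If it gives $\eps_t=0$, the algorithm stops and we regard the sequence as constant from then on. The geometric rule \eqref{rG} needs no estimate of the sparsity. Geometric reduction of the smoothing is familiar from \cite{CY}.

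For $c\in(0,1]$ put
\begin{equation}\label{Lam}
\ell=\Big\lceil\frac{20}{c}\log\frac{2M}{s}\Big\rceil,\qquad
\gamma=\frac{c^2}{2^{11}q^2(1+\kappa)\ell},\qquad
\Lambda_0=\frac{8(\ell+1)}{\gamma}\leq\frac{Cq^2}{c^4}(1+\kappa)\log^2\frac{2M}{s}.
\end{equation}

\begin{thm}\label{main}
Let $\tau=0$, and let $x^0$ be any solution of $Ax=y$. Suppose that $A\bar x=y$ and that, for some $c\in(0,1]$ and $\xi\geq0$,
\begin{equation}\label{sharp}
f(\bar x+h)\geq f(\bar x)+c\|h\|_{2,1}-\xi\qquad\text{for all }h\in\ker A .
\end{equation}
Assume one of the following.
\begin{description}
\item[{\rm(1)}] Rule \eqref{rG} is used with $\Lambda\geq\Lambda_0$.
\item[{\rm(2)}] Rule \eqref{rA} is used with $0<\nu\leq c/4$, $\sigma_{\hat k}(\bar x)\leq\xi$ and $8q^2\hat k\leq s$. In this case put $\Lambda=\Lambda_0/\nu$.
\end{description}
Then, for all $t\geq0$,
\begin{equation}\label{rate}
c\|x^t-\bar x\|_{2,1}\leq f(x^t)-f(\bar x)+\xi\leq8e^{-t/\Lambda}\|x^0\|_{2,1}+6\xi .
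\end{equation}
\end{thm}

\begin{proof}
The first inequality is \eqref{sharp}. Put $h^t=x^t-\bar x$ and $E_t=F_t-f(\bar x)+\xi$. Then $E_t$ is nonincreasing and dominates the middle term of \eqref{rate}, so it is enough to bound $E_t$. Under both rules $M\eps_0\leq\|x^0\|_{2,1}$, and hence
\begin{equation}\label{E0}
E_0\leq2\|x^0\|_{2,1}+\xi .
\end{equation}

Suppose that $E_t\geq2(M\eps_t+\xi)$ and $\eps_{t+\ell}>0$. Then $F_t-F(\bar x,\eps_t)\geq E_t-\xi-M\eps_t\geq E_t/2$, while $\|h^t\|_*=\|h^t\|_{2,1}\leq E_t/c$. So Theorem \ref{window} applies with $H=E_t/c$ and with $c/2$ in place of $c$. We have $sK=M/\kappa$ and $(1+c/16)^\ell\geq M/s$. The three terms in the minimum are therefore at least $M\eps_t$, $M\eps_{t+\ell}/(\kappa\ell)$ and $M\eps_t$. This proves that
\begin{equation}\label{key}
E_t\geq2(M\eps_t+\xi)\quad\Longrightarrow\quad E_{t+\ell+1}\leq E_t-\gamma M\eps_{t+\ell}.
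\end{equation}
The implication is trivial if $\eps_{t+\ell}=0$.

\smallskip
\emph{Case 1: rule \eqref{rG}.} We show by induction that $E_t\leq4M\eps_t+2\xi$ whenever $t$ is a multiple of $\ell+1$. For $t=0$ this follows from \eqref{E0}. Note that
\[
\eps_{t+\ell+1}/\eps_t\geq1-\gamma/8\geq1/2 .
\]
If $E_t<2(M\eps_t+\xi)$, the bound at time $t+\ell+1$ follows by monotonicity. Otherwise \eqref{key} gives
\[
E_{t+\ell+1}\leq4M\eps_t+2\xi-\frac\gamma2M\eps_t=4M\eps_t\Big(1-\frac\gamma8\Big)+2\xi\leq4M\eps_{t+\ell+1}+2\xi .
\]
By monotonicity, $E_t\leq8M\eps_t+2\xi$ for every $t$. This implies \eqref{rate}.

\smallskip
\emph{Case 2: rule \eqref{rA}.} We show that $M\eps_t$ is comparable to $E_t$. First,
\[
M\eps_t\leq\nu\sigma_{\hat k}(x^t)\leq\nu(\|h^t\|_{2,1}+\xi)\leq(E_t+\xi)/4 .
\]
So the hypothesis of \eqref{key} holds whenever $E_t\geq5\xi$.

For the opposite bound, let $j\leq t$ attain the minimum in \eqref{rA}, so that $\eps_j=\eps_t$. Let $S$ consist of the $\hat k$ largest blocks of $x^j$ and the $\hat k$ largest blocks of $\bar x$. By Lemma \ref{lrip},
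\[
\|h^j[S]\|_{2,1}\leq q\sqrt{2\hat k/s}\,\|h^j\|_{2,1}\leq\tfrac12\|h^j\|_{2,1}.
\]
Hence $\|h^j\|_{2,1}\leq2\sigma_{\hat k}(x^j)+2\xi$, and
\begin{equation}\label{epslow}
E_t\leq E_j\leq\|h^j\|_{2,1}+M\eps_j+\xi\leq\frac{3M\eps_t}{\nu}+3\xi .
\end{equation}
If $E_{t+\ell+1}>6\xi$, then \eqref{epslow} at time $t+\ell$ gives $M\eps_{t+\ell}\geq\nu E_{t+\ell+1}/6$. By \eqref{key}, in all cases
\[
E_{t+\ell+1}\leq\max\Big\{6\xi,\ \frac{E_t}{1+\gamma\nu/6}\Big\}.
\]
Since $\log(1+\gamma\nu/6)\geq\gamma\nu/8=(\ell+1)/\Lambda$, we get $E_t\leq\max\{6\xi,\,2e^{-t/\Lambda}E_0\}$ for every $t$. With \eqref{E0}, this implies \eqref{rate}.
\end{proof}

To apply the theorem to recovery, we use the usual quantitative form of uniqueness:
\begin{equation}\label{unique}
f(x_k+h)\geq f(x_k)+c\|h\|_{2,1}\qquad\text{for all }h\in\ker A .
\end{equation}

\begin{cor}\label{err}
Consider the model \eqref{mod} with an arbitrary signal $x$, and assume \eqref{unique} with $c\in(0,1]$. Let $\tau=0$. Use rule \eqref{rG} with $\Lambda\geq\Lambda_0$, or rule \eqref{rA} with $0<\nu\leq c/4$, $k\leq\hat k\leq s/(8q^2)$ and $\Lambda=\Lambda_0/\nu$. Then
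\[
\|x^t-x\|_2\leq\frac qc\Big(8e^{-t/\Lambda}\frac{\|x^0\|_{2,1}}{\sqrt s}+12\frac{\sigma_k(x)}{\sqrt s}+13\sqrt\kappa\,\|z\|_2\Big).
\]
For the least squares start $x^0=A^+y$, one has $\|x^0\|_{2,1}/\sqrt s\leq\sqrt\kappa\,\|y\|_2$.
\end{cor}

\begin{proof}
Take $\bar x=x+A^+z$ and $\xi=2\sigma_k(x)+2\sqrt{\kappa s}\,\|z\|_2$. By \eqref{pinv}, $\|\bar x-x_k\|_{2,1}\leq\xi/2$. Thus \eqref{unique} implies \eqref{sharp}, and $\sigma_k(\bar x)\leq\xi$. By Lemma \ref{lrip} and \eqref{pinv},
\[
\|x^t-x\|_2\leq q\|x^t-\bar x\|_{2,1}/\sqrt s+\sqrt\kappa\,\|z\|_2 .
\]
Now apply \eqref{rate}.
\end{proof}

Next we give two sufficient conditions for \eqref{unique}. The first allows completely arbitrary weights, through the quantity
\[
B=\sum_{i\in T}(1+w_i)^2+\sum_{i\notin T}(1-w_i)^2 .
\]
For the weights of \cite{CG} we have $B\leq4k+|\widetilde T|$. The triangle and Cauchy--Schwarz inequalities give, for every $h\in\R^N$,
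\begin{equation}\label{cone}
f(x_k+h)-f(x_k)\geq f(h[T^c])-f(h[T])\geq\|h\|_{2,1}-\sqrt B\,\|h\|_2 .
\end{equation}

\begin{pro}\label{suff}
\begin{description}
\item[{\rm(1)}] If $s\geq4q^2B$, then \eqref{unique} holds with $c=1/2$.
\item[{\rm(2)}] If $|T|=k$ and \eqref{cg} holds, then \eqref{unique} holds with $c=\omega_L(\delta^*-\delta_{ak}^{\mathcal I})/6$.
\end{description}
\end{pro}

\begin{proof}
Part (1) follows from \eqref{cone} and Lemma \ref{lrip}.

For (2), let $\vartheta=(\delta^*-\delta_{ak}^{\mathcal I})/3$. Form $\widetilde A$ by multiplying the column blocks of $A$ in $T$ by $1-\vartheta$. Its block restricted isometry constant of order $ak$ is at most $\delta_{ak}^{\mathcal I}+2\vartheta<\delta^*$. If $h\in\ker A$, then $\tilde h=h[T]/(1-\vartheta)+h[T^c]$ lies in $\ker\widetilde A$. By Theorem \ref{tcg}, $f(v)\leq f(v-\tilde h)$ for every $v$ with block support $T$. Letting $v\to\tilde h[T]$ gives $f(h[T])\leq(1-\vartheta)f(h[T^c])$. Hence
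\[
f(h[T^c])-f(h[T])\geq\vartheta f(h)/2\geq\vartheta\omega_L\|h\|_{2,1}/2,
\]
and \eqref{cone} completes the proof.
\end{proof}

\begin{rmk}[Local rate]
Let $x$ be block $k$-sparse, let $z=0$, and use rule \eqref{rA} as in Corollary \ref{err}. Suppose that $\|x^t[i]-x[i]\|_2\leq\|x[i]\|_2/2$ for all $i\in T$. Then the set $U$ in Step 1 of the proof of Theorem \ref{window} is empty, so \eqref{viol} cannot hold. The only smallness used in that step was $\Delta_t\leq c^3H/2^{11}$. With $c/2$ in place of $c$ and $H=E_t/c$, we conclude that $E_{t+1}\leq(1-2^{-14}c^2)E_t$. So the logarithms disappear near the solution.
\end{rmk}

\begin{rmk}[Arbitrary data]
Theorem \ref{main} also applies when there is no sparse solution. Let $\bar x$ solve \eqref{prob}, let $\omega=\min_iw_i$, and let $0<\eta\leq1$. Since $\omega\|h\|_{2,1}\leq f(\bar x+h)+f(\bar x)$, condition \eqref{sharp} holds with $c=\eta\omega$ and $\xi=2\eta f(\bar x)$. Rule \eqref{rG} then gives $f(x^t)\leq(1+10\eta)f(\bar x)+8e^{-t/\Lambda}\|x^0\|_{2,1}$.
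\end{rmk}

We turn to Algorithm 1 of \cite{CG}. It is \eqref{irls} with a fixed $\tau>0$ and
\begin{equation}\label{orig}
\eps_{t+1}=\max\big\{\underline\eps,\ \min\{\eps_t,\ \nu\,r(x^{t+1})_{\hat k+1}/N\}\big\},\qquad\eps_0\geq\underline\eps>0,\quad0<\nu\leq1,
\end{equation}
where $r(x)_j$ is the $j$th largest block norm of $x$. In \cite{CG} the iteration is stopped when the smoothing parameter falls below a tolerance $\underline\eps$. Rule \eqref{orig} produces the same iterates up to that time and then continues at the tolerance. No lower bound on $K$ is needed in the next theorem, and the tolerance enters the iteration count only through a logarithm.

\begin{thm}\label{tau}
Let $\tau>0$, let $x^0$ be arbitrary, and use \eqref{orig} with $\hat k\geq k$. Suppose that $x_k\neq0$ and $s\geq64q^2B$, and put $\zeta=\|y-Ax_k\|_2$. Then
\[
\|x^t-x_k\|_2\leq5q\Big(\tau\sqrt s+\frac{\zeta^2}{\tau\sqrt s}+\frac{M\underline\eps}{\sqrt s}\Big)
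\quad\text{for all}\quad t\geq Cq^2\Big(1+\frac{F_1}{s\tau}\Big)\log^2\Big(2+\frac{\tau}{\underline\eps}\Big).
\]
\end{thm}

\begin{proof}
Put $h=x^t-x_k$, $b=\tau s+\zeta^2/\tau$ and $E_t=F_t-F(x_k,0)+b$. Since $B\geq1$, Lemma \ref{lrip} gives $\|h\|_2\leq\sqrt B\|h\|_2\leq\|h\|_*/8$. Moreover,
\[
\frac{\|y-Ax^t\|_2^2-\zeta^2}{2\tau}\geq\frac{\|Ah\|_2^2-2\zeta\|Ah\|_2}{2\tau}\geq\frac{\|Ah\|_2^2}{4\tau}-\frac{\zeta^2}{\tau}\geq\sqrt s\,\|Ah\|_2-b .
\]
With \eqref{cone}, this shows that $E_t\geq\frac78\|h\|_*$. Also $r(x^t)_{\hat k+1}\leq\max_{i\notin T}\|x^t[i]\|_2\leq\|h\|_2$, so $M\eps_t\leq M\underline\eps+E_t/7$ for $t\geq1$.

Suppose that $t\geq1$ and $E_t\geq4(b+M\underline\eps)$. Then
\[
F_t-F(x_k,\eps_t)\geq E_t-b-M\eps_t\geq4E_t/7 .
\]
Apply Theorem \ref{window} with $H=8E_t/7$, $c=1/2$ and $\ell=\lceil17\log(2+\tau/\underline\eps)\rceil$. Each term in the minimum is at least $s\tau/\ell$, so
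\[
F_t-F_{t+\ell+1}\geq\frac{s\tau}{2^{11}q^2\ell}.
\]
As $F_t\geq0$, this can happen in at most $2^{11}q^2\ell F_1/(s\tau)$ consecutive windows. From then on $E_t<4(b+M\underline\eps)$. The error bound follows from $\|h\|_2\leq8qE_t/(7\sqrt s)$.
\end{proof}

\section{Random matrices}\label{s4}

In this section $d_i=d$ for all $i$, $N\geq2n$, and $A$ has independent $\mathcal N(0,1/n)$ entries. We use the weights of \cite{CG} and write $|\widetilde T|=\rho k$. Put
\[
R=\log(N/n),\qquad s=\Big\lfloor\frac{c_0n}{d+R}\Big\rfloor,
\]
and assume that $s\geq1$.

We use two standard facts. First, if $a\geq b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+v$ of $\sqrt a$ with probability at least $1-2e^{-v^2/2}$ \cite{DS}. Second, let $\mathcal C$ be a closed cone, not necessarily convex, and let
\[
W=\E\sup\{\langle G,h\rangle:h\in\mathcal C,\ \|h\|_2=1\},
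\]
where $G$ is a standard Gaussian vector. If $W<\sqrt{n-1}$, then Gordon's theorem \cite{G} gives $\ker A\cap\mathcal C=\{0\}$ with probability at least $1-\exp(-(\sqrt{n-1}-W)^2/2)$; see also \cite{CRPW}.

\begin{lem}\label{lg}
If $c_0$ is small enough, then with probability at least $1-4e^{-n/1000}$,
\[
q\leq3,\qquad K\geq\frac{N}{16n},\qquad\kappa\leq C\Big(1+\frac Rd\Big),\qquad\Lambda_0\leq\frac{C}{c^4}\Big(R^2+\frac{R^3}{d}\Big).
\]
\end{lem}

\begin{proof}
We have $\sqrt{sd/n}\leq\sqrt{c_0}\leq0.13$. Since $1+R/d\leq e^R$,
\[
\log\binom Ms\leq s\log\frac{eM}{s}\leq c_0n\,\frac{2R+\log(e/c_0)}{d+R}\leq\frac{n}{300}.
\]
The first fact with $v=0.13\sqrt n$, together with a union bound, gives $\delta_s^{\mathcal I}\leq3/5$. This means $q\leq3$. The same fact for $\sqrt nA'$, with $v=0.04\sqrt N$, gives the bound on $K$. The last two bounds follow from $M/s\leq C(N/n)(1+R/d)$ and \eqref{Lam}.
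\end{proof}

Let $x$ have block support $T$, and let $\chi_d$ be the length of a standard Gaussian vector in $\R^d$. For $\theta\geq0$ define
\[
\Psi(\theta)=\E\,\mathrm{dist}^2(G,\theta\,\partial f(x))=\sum_{i\in T}(d+\theta^2w_i^2)+\sum_{i\notin T}\E(\chi_d-\theta w_i)_+^2,
\]
and put $n^*=\min_\theta\Psi(\theta)$. This is the standard recovery threshold for \eqref{prob}. For fixed weights and $k$ proportional to $M$, it locates the phase transition up to $o(N)$, and below that transition the exact minimizer fails to be $x$ \cite{ALMT,DHA}.

\begin{thm}\label{gauss}
Let $\tau=0$.
\begin{description}
\item[{\rm(1)}] Fix $x$ with exactly $k\geq1$ nonzero blocks, and let $y=Ax$. Suppose that $n^*\leq(1-\eta)^2(n-1)$, where $0<\eta<1$, and put $c=\eta\omega_L/(4\sqrt{4+\rho})$. Use rule \eqref{rG} with $\Lambda=Cc^{-4}(R^2+R^3/d)$. With probability at least $1-4e^{-n/1000}-e^{-\eta^2(n-1)/8}$, for every feasible $x^0$ and every $t$,
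\[
\|x^t-x\|_{2,1}\leq8c^{-1}e^{-t/\Lambda}\|x^0\|_{2,1}.
\]
\item[{\rm(2)}] Suppose that $s\geq36(4+\rho)k$, and use rule \eqref{rA} with $\hat k=k$ and $\nu=1/8$. With probability at least $1-4e^{-n/1000}$, the conclusion of Corollary \ref{err} holds with $c=1/2$, $q\leq3$ and $\Lambda\leq C(R^2+R^3/d)$. It does so simultaneously for all signals, noise vectors, weights, support estimates of size at most $\rho k$, and feasible starting points.
\end{description}
\end{thm}

\begin{proof}
Part (2) follows from Lemma \ref{lg}, Proposition \ref{suff}(1) and Corollary \ref{err}.

For (1), let $f'(x;h)$ be the directional derivative of $f$, and consider the closed cone
\[
\mathcal C=\{h:f'(x;h)\leq c\|h\|_{2,1}\}.
\]
By \eqref{cone}, $f'(x;h)\geq\|h\|_{2,1}-\sqrt B\|h\|_2$. So every unit vector $h\in\mathcal C$ satisfies $\|h\|_{2,1}\leq2\sqrt B\leq2\sqrt{(4+\rho)k}$.

Let $\theta$ minimize $\Psi$. Then $\theta^2\omega_L^2k\leq n^*\leq n-1$. For $v\in\partial f(x)$ and a unit vector $h\in\mathcal C$,
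\[
\langle G,h\rangle\leq\|G-\theta v\|_2+\theta f'(x;h)\leq\|G-\theta v\|_2+2\theta c\sqrt{(4+\rho)k}\leq\|G-\theta v\|_2+\frac\eta2\sqrt{n-1}.
\]
Minimizing over $v$ and taking expectations gives
\[
W\leq\sqrt{n^*}+\frac\eta2\sqrt{n-1}\leq\Big(1-\frac\eta2\Big)\sqrt{n-1}.
\]
By Gordon's theorem, $\ker A\cap\mathcal C=\{0\}$ except with probability $e^{-\eta^2(n-1)/8}$. Since $f(x+h)-f(x)\geq f'(x;h)$, condition \eqref{sharp} then holds with $\bar x=x$ and $\xi=0$. Theorem \ref{main} and Lemma \ref{lg} finish the proof.
\end{proof}

\begin{rmk}
Let $d=1$, and let $A$ consist of $n$ random rows of an orthogonal matrix with entries $O(N^{-1/2})$, scaled by $\sqrt{N/n}$. Then $K=N/n$. By \cite{RV}, with high probability $\delta_s^{\mathcal I}\leq3/5$ for some $s\geq c_0n/\log^4N$. Thus $\kappa\leq C\log^4N$, and the rate in Theorem \ref{main} is again polylogarithmic.
\end{rmk}

\section{A lower bound on the number of iterations}\label{s5}

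We show that no global rate can be free of the dimension when $N/n$ is large. The example uses a flat sparse signal and the usual starting point, and it applies to every matrix with the block RIP and a large lower frame bound.

\begin{thm}\label{lower}
Let $w_i=1$ for all $i$, let $\tau=0$, and let $k=\lfloor s/(16q^2)\rfloor\geq1$. Let $x$ have exactly $k$ nonzero blocks, each of norm $1$, and let $y=Ax$. Start from $x^0=A^+y$ and use rule \eqref{rA} with $\hat k=k$ and $0<\nu\leq1/8$. If $\|x^t-x\|_{2,1}<\|x\|_{2,1}/4$, then
\[
t\geq\frac{\log(K/10)}{4\log(1+\sqrt P)},\qquad P=\frac{3\cdot10^4q^3\kappa^{3/2}}{\nu}.
\]
\end{thm}

\begin{proof}
By Proposition \ref{suff}(1), Case 2 of Theorem \ref{main} applies with $\bar x=x$, $c=1/2$ and $\xi=0$. We use the notation of its proof.

We first estimate the starting point. We have $\|y\|_2^2\leq2k$ and $s\leq32q^2k$. Since $x$ minimizes $f$, \eqref{pinv} gives
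\[
k\leq\|x^0\|_{2,1}\leq8q\sqrt\kappa\,k .
\]
It follows that $F_0\leq9q\sqrt\kappa\,k$ and
\[
\eps_0\leq\frac{q\sqrt\kappa\,k}{M}\leq\frac{1}{16q\sqrt\kappa\,K}\leq\frac1K .
\]
Also $\|x^0[T]\|_2\leq\sqrt2\|y\|_2/K\leq2\sqrt k/K$. Hence at least three quarters of the indices $i\in T$ satisfy $r_i^0\leq5/K$.

We may assume that $t$ is the first time at which the error is below $k/4$. For $j<t$ we have $E_j\geq k/8$, so $M\eps_j\geq\nu k/48$ by \eqref{epslow}. By \eqref{dual} and the minimality of $x^{j+1}$,
\[
K\eps_j\|\lambda^j\|_2^2\leq\sum_ir_i^j\|g^j[i]\|_2^2=\sum_i\frac{\|x^{j+1}[i]\|_2^2}{r_i^j}\leq\sum_i\frac{\|x^j[i]\|_2^2}{r_i^j}\leq F_0 .
\]
Therefore $\|g^j[T]\|_2^2\leq2\|\lambda^j\|_2^2\leq864q\kappa^{3/2}s/\nu\leq Pk$.

Put $Z_i=\sum_{j<t}\log(1+\|g^j[i]\|_2)$. By Jensen's inequality, the average of $Z_i$ over $T$ is at most $t\log(1+\sqrt P)$. So at least three quarters of the indices $i\in T$ satisfy $Z_i\leq4t\log(1+\sqrt P)$. Moreover,
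\[
r_i^{j+1}\leq\|x^{j+1}[i]\|_2+\eps_j\leq r_i^j(1+\|g^j[i]\|_2).
\]
Thus $\|x^t[i]\|_2\leq5(1+\sqrt P)^{4t}/K$ for at least half of the indices in $T$. If this bound were at most $1/2$, the error would be at least $k/4$. So it exceeds $1/2$, which is the assertion.
\end{proof}

For Gaussian matrices with $N/n$ large and $\nu=1/8$, Lemma \ref{lg} turns this into
\[
t\geq\frac{c_0R}{\log(2+R/d)}.
\]
This is of order $\log(N/n)/\log\log(N/n)$ for $d=1$, and of order $\log(N/n)$ for $d\geq\log(N/n)$.

\section{Conclusion}\label{s6}

We have given a global rate, a local rate and an error bound for IRLS applied to the weighted $\ell_2/\ell_1$ minimization with arbitrary prior support information. For the usual random matrices, the dependence on the dimension drops from polynomial to polylogarithmic, and Theorem \ref{lower} shows that it cannot be removed. For Gaussian matrices, this speed requires only an arbitrarily small fixed fraction of additional measurements.

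Two questions remain open. The powers of $\log(N/n)$ in our upper and lower bounds do not match. Also, our polylogarithmic bound for the smoothing rule \eqref{orig} requires $F_1/(s\tau)$ to be at most polylogarithmic; for $\tau=0$ we prove such a bound only for the rules \eqref{rA} and \eqref{rG}.

\begin{thebibliography}{99}

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, \emph{Inf. Inference} 3 (2014), 224--294.

\bibitem{ABH} A. Y. Aravkin, J. V. Burke and D. He, IRLS for sparse recovery revisited: examples of failure and a remedy, arXiv preprint, 2019.

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, The convex geometry of linear inverse problems, \emph{Found. Comput. Math.} 12 (2012), 805--849.

\bibitem{CY} R. Chartrand and W. Yin, Iteratively reweighted algorithms for compressive sensing, \emph{Proc. IEEE ICASSP}, 2008.

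\bibitem{CG} W. Chen and H. Ge, Recovery of signals by a weighted $\ell_2/\ell_1$ minimization under arbitrary prior support information, arXiv:1706.09615, 2017.

\bibitem{DHA} S. Daei, F. Haddadi and A. Amini, Exploiting prior information in block-sparse signals, \emph{IEEE Trans. Signal Process.} 67 (2019).

\bibitem{DDFG} I. Daubechies, R. DeVore, M. Fornasier and C. S. G\"unt\"urk, Iteratively reweighted least squares minimization for sparse recovery, \emph{Comm. Pure Appl. Math.} 63 (2010), 1--38.

\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, North-Holland, 2001, 317--366.

\bibitem{EM} Y. C. Eldar and M. Mishali, Robust recovery of signals from a structured union of subspaces, \emph{IEEE Trans. Inform. Theory} 55 (2009), 5302--5316.

\bibitem{EV} A. Ene and A. Vladu, Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares, \emph{Proc. ICML}, 2019.

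\bibitem{G} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988, 84--106.

\bibitem{KMaS} C. K\"ummerle, T. Masak and D. St\"oger, Tight majorizations and convergence rates of nuclear norm minimization IRLS, arXiv:2608.23765, 2026.

\bibitem{KMS} C. K\"ummerle, C. Mayrink Verdun and D. St\"oger, Iteratively reweighted least squares for basis pursuit with global linear convergence rate, \emph{Advances in Neural Information Processing Systems} 34, 2021.

\bibitem{LXY} M.-J. Lai, Y. Xu and W. Yin, Improved iteratively reweighted least squares for unconstrained smoothed $\ell_q$ minimization, \emph{SIAM J. Numer. Anal.} 51 (2013), 927--957.

\bibitem{MMKJ} C. Mayrink Verdun, O. Melnyk, F. Krahmer and P. Jung, Fast, blind, and accurate: tuning-free sparse regression with global linear convergence, \emph{Proc. COLT}, 2024.

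\bibitem{RV} M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61 (2008), 1025--1045.

\bibitem{SV} D. Straszak and N. K. Vishnoi, Iteratively reweighted least squares and slime mold dynamics: connection and convergence, \emph{Math. Program.} 194 (2022).

\bibitem{WWX} Y. Wang, J. Wang and Z. Xu, On recovery of block-sparse signals via mixed $\ell_2/\ell_q$ $(0<q\leq1)$ norm minimization, \emph{EURASIP J. Adv. Signal Process.} 2013, Article 76.

\end{thebibliography}

\end{document}
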